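# Re-Tuning of Average-Based AIMD Scheduling under Allowable Over-Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many tunings of average-based AIMD scheduling with over-scheduling factor $\phi$ converge to the same optimal allocation. This paper asks whether the tuning can be changed on line. If $\phi\ge\sqrt2$, arbitrary switching among these tunings preserves convergence, provided the decrease factors stay away from $0$ and $1$. If $\phi<\sqrt2$ and the nodes form two groups whose optimal rates are within a factor $\sqrt2$, alternating two suitable such tunings destabilises the optimum, and the backlog can grow linearly. For arbitrary tunings with decrease factors in $[p,q]$, the joint spectral radius is exactly $q+\sqrt{q(q-p)}$, for any number $n\ge2$ of nodes. Initial conditions are therefore forgotten if $q(2-p)<1$. If $q(2-p)>1$ and $\phi$ exceeds an explicit bound, some periodic schedule is chaotic. For $3/2\le\phi<2$ and $n\ge2d+1$, periodic schedules with factors at most $q$ emulate all continuous piecewise affine self-maps of the $d$-cube if and only if $q>2^{-1/d}$. With $n$ part of the input, convergence under a periodic schedule is undecidable.

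## I. Introduction

A dispatcher in a distributed computing system must divide a stream of requests among several nodes with little communication. The additive increase multiplicative decrease (AIMD) algorithm does this with a single broadcast signal. In the average-based variant (A-AIMD) of Vlahakis, Athanasopoulos and McLoone [2], the signal is sent when departures have caught up with arrivals. Ren, Vlahakis, Athanasopoulos and Jungers [1] capped the total scheduling rate at $\phi$ times the arrival rate. They derived design equations under which the rates converge to a prescribed optimal allocation and the backlog is bounded.

These equations have many solutions, and an operator may move from one to another, or redesign the parameters when costs change. For classic synchronised AIMD such changes are harmless, since all tunings contract in a common norm. See [4] for the matrix theory and [5] for adaptive tuning. For A-AIMD, the convergence proofs in [1], [2] use a symmetrising change of coordinates that depends on the tuning. The later work [3] treats unknown bounded workloads, again through symmetric matrices. We know of no result on changing the increase and decrease parameters of A-AIMD on line.

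In this paper we show that re-tuning is governed by two sharp thresholds. The first is $\phi=\sqrt2$. It applies to switching among the solutions of the design equations, and is sharp for every allocation that is balanced in the sense of Section III. The second is $q(2-p)=1$. It applies to arbitrary tunings with decrease factors in $[p,q]$, and is sharp whenever $\phi>2(1+q)/(1+2q+pq)$.

Beyond the second threshold, and for a range of $\phi$, the cap acts as a programmable nonlinearity. Chaos is known in other models of congestion control, such as TCP with random early detection [6]. Here a periodic schedule reproduces any prescribed piecewise affine dynamics exactly, up to a dimension determined by the decrease factors. The last step of the construction follows Hanin's representation of functions by narrow ReLU networks [7], and the undecidability result is a reduction from [8].

Section II states the problem. Section III treats optimal tunings and Section IV arbitrary ones. Section V describes the dynamics beyond the threshold. Section VI gives examples, and Section VII concludes.

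**Notation.** $\mathbf 1$ is the vector of ones, $\mathbf e_i$ is the $i$-th unit vector, and $z^+=\max\{z,0\}$. The joint spectral radius [9] of a bounded set $\Sigma$ of matrices is $\mathsf{JSR}(\Sigma)=\lim_k\sup\{\|A_k\cdots A_1\|^{1/k}:A_j\in\Sigma\}$. CPA means continuous and piecewise affine with finitely many pieces. Throughout, $n\ge2$ and $0<p<q<1$.

## II. Problem Formulation

### A. A-AIMD Mechanism with Re-Tuning

We normalise the arrival rate to $1$ and let $\phi\in(1,2]$. A *tuning* consists of increase rates $\alpha_i>0$ and decrease factors $\beta_i\in(0,1)$. At an event, the scheduling rate $u_i$ is multiplied by $\beta_i$, and it then grows with slope $\alpha_i$. As in [1, (6)], the next event occurs when the total rate reaches $\phi$ or its average over the current cycle reaches $1$.

Put $a=\alpha/\mathbf 1^\top\alpha$ and $\tau=(a,\beta)$. The rates just before successive events are related by
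$$F_\tau(u)=\operatorname{diag}(\beta)u+h(\beta^\top u)\,a,\qquad 
h(s)=\begin{cases}\phi-s,& s\le2-\phi,\\ 2(1-s),&2-\phi\le s\le1,\\ 0,&s\ge1.\end{cases}\tag{1}$$
The middle and top branches are Modes 1 and 2 of [1, (25)]. The last branch excludes negative cycle lengths: if one decrease leaves the total rate above $1$, the next event follows at once. The value $\phi=2$ gives the uncapped mechanism. The set $\mathcal U=\{u\ge0:\mathbf 1^\top u\le\phi\}$ is invariant and serves as the state space.

A *schedule* is a sequence of tunings, with $u(k+1)=F_{\tau_k}(u(k))$. Let $s_k=\beta(k)^\top u(k)$. The cycle lengths and the dispatcher's backlog satisfy
$$\mathsf T_k=\frac{h(s_k)}{\mathbf 1^\top\alpha(k)},\qquad \delta_{k+1}=\delta_k+\tfrac12(2-\phi-s_k)^+\,\mathsf T_k.\tag{2}$$
A *word* $w$ is a finite sequence of tunings, and $F_w$ applies them in order. Thus $F_w$ is the period map of the schedule that repeats $w$.

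### B. Optimal Tunings

Let $\phi<2$, and let $u^*>0$ with $\mathbf 1^\top u^*=\phi$ be a target, such as the optimum of [1, Thm. 1] on its active nodes. A tuning is *optimal for $u^*$* if it solves the design equations [1, (35)–(36)], that is,
$$\beta^\top u^*=2-\phi,\qquad a_i=\frac{(1-\beta_i)u_i^*}{2(\phi-1)}.\tag{3}$$
These equations imply the hypothesis of the convergence theorem [1, Thm. 2], with limit $u^*$.

**Problem 1.** For the mechanism (1), determine (i) when switching among optimal tunings preserves convergence; (ii) when arbitrary re-tuning makes trajectories forget their initial conditions; and (iii) which dynamics can occur otherwise.

## III. Switching among Optimal Tunings

Call $u^*$ *balanced* if the nodes can be split into two groups whose total target rates have a ratio in $[1/\sqrt2,\sqrt2]$. This holds, for example, if no node receives more than one sixth of the total.

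**Theorem 1.** Let $\phi\in(1,2)$.

1. Let $\phi\ge\sqrt2$. For every target $u^*$ and every schedule of optimal tunings with factors in $[p,q]$, all trajectories converge exponentially to $u^*$. If $\inf_k\mathbf 1^\top\alpha(k)>0$, the backlog is bounded.
2. Let $\phi<\sqrt2$ and let $u^*$ be balanced. There are two optimal tunings whose alternation has trajectories that start arbitrarily close to $u^*$, eventually stay a fixed distance from it, and have linearly growing backlog.

*Proof.* Put $r=(2-\phi)/(2(\phi-1))$. Then $r\le1/\sqrt2$ if and only if $\phi\ge\sqrt2$.

*Item 1.* Let $x_i=u_i/u_i^*-1$ and $\bar x=\sum_i\omega_ix_i$, where $\omega_i=\beta_iu_i^*/(2-\phi)$. By (3), these weights sum to one. They are all at least $\omega:=p\min_iu_i^*/(2-\phi)$. Since $\beta^\top u=(2-\phi)(1+\bar x)$, the map (1) becomes
$$x_i'=\beta_ix_i+(1-\beta_i)y,\qquad y=\begin{cases}-r\bar x,&\bar x\le0,\\ \max\{-1,-2r\bar x\},&\bar x\ge0.\end{cases}\tag{4}$$
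Let $L\ge0$ be the least number such that all $x_i$ lie in $[-\sqrt2L,L]$. As $r\le1/\sqrt2$, the number $y$ lies in the same interval.

If $x_i\ge0$, then $\bar x\ge-(1-\omega)\sqrt2L$. Hence $y\le(1-\omega)L$, and
$$-(1-p)\sqrt2L\le x_i'\le(1-(1-q)\omega)L.$$
If $x_i\le0$, then $\bar x\le(1-\omega)L$. Hence $y\ge-(1-\omega)\sqrt2L$, and
$$-(1-(1-q)\omega)\sqrt2L\le x_i'\le(1-p)L.$$
Every event therefore multiplies $L$ by at most $1-\min\{p,(1-q)\omega\}$. If the sums $\mathbf 1^\top\alpha(k)$ are bounded below, the cycle lengths are bounded and the increments in (2) are summable.

*Item 2.* Let the two groups have target rates $\pi_1\phi\ge\pi_2\phi$. Put $b=(2-\phi)/\phi$ and $c=1-b$, so that $r=b/c$. Give all nodes of a group the same factor. The group totals then obey (1) with two nodes, and (3) reads
$$\pi_1\beta_1+\pi_2\beta_2=b,\qquad a_j=(1-\beta_j)\pi_j/c.\tag{5}$$
Take two solutions $(a,\beta)$ and $(a',\beta')$ with $\beta_1>b>\beta_2$ and $\beta_1'<b<\beta_2'$. Put $\Delta=\beta_1-\beta_2$ and $\xi_0=(\phi-1)/\Delta$. Apply the two tunings in turn to group totals $(\pi_1\phi+\xi,\ \pi_2\phi-\xi)$, where $0<\xi\le\pi_2\phi$.

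If $\xi\le\xi_0$, the first step is in Mode 1 and leaves the error
$$z=\xi\,(\beta_1-2a_1\Delta,\ -\beta_2-2a_2\Delta).$$
Both $z_1+z_2=-\Delta\xi$ and $z_2$ are negative. Hence $\beta'^\top z=\beta_1'(z_1+z_2)+(\beta_2'-\beta_1')z_2<0$, and the second step is in Mode 2. It leaves the error $\Gamma\xi\,(1,-1)$, where
$$\Gamma=a_2'\beta_1'(\beta_1-2a_1\Delta)+a_1'\beta_2'(\beta_2+2a_2\Delta).\tag{6}$$
Let $\beta$ and $\beta'$ tend to the two ends of the segment defined by (5). The limits are as follows.

| Case | $\beta$ | $\beta'$ | $\Gamma$ |
|---|---|---|---|
| $b\le\pi_2$ | $(b/\pi_1,\,0)$ | $(0,\,b/\pi_2)$ | $2r^2$ |
| $\pi_2\le b\le\pi_1$ | $(b/\pi_1,\,0)$ | $(1-c/\pi_1,\,1)$ | $2r\pi_2/\pi_1$ |
| $\pi_1\le b$ | $(1,\,1-c/\pi_2)$ | $(1-c/\pi_1,\,1)$ | $1+c/\pi_2$ |

All three exceed $1$, because $r>1/\sqrt2$ and $\pi_2/\pi_1\ge1/\sqrt2$. We can thus fix factors in $(0,1)$ with $\Gamma>1$.

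If $\xi\ge\xi_0$, the first cycle has length zero. Since $\beta_j\beta_j'<b$ for both groups, the second step has $s<b\phi=2-\phi$ and is again in Mode 2. The new value of $\xi$ is then affine in the old one, with slope $a_2'\beta_1\beta_1'+a_1'\beta_2\beta_2'\in(0,1)$.

The two steps therefore define a continuous increasing map of $\xi$. It sends $[0,\pi_2\phi]$ into itself, since rates remain nonnegative, and this forces $\xi_0<\pi_2\phi$. The map equals $\Gamma\xi$ up to $\xi_0$ and has slope less than one afterwards. Hence every positive orbit converges to the same fixed point $\xi_\infty>\xi_0$. At that point each period has positive duration and, by (2), adds a positive amount to the backlog. ∎

The constant comes from the asymmetry in (4). A surplus is fed back with gain $2r$ and a deficit with gain $r$. Re-tuning lets the two groups store the error alternately, which closes a loop with gain $2r^2$.

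## IV. Convergence under Arbitrary Re-Tuning

We now drop (3). The function $h$ is nonincreasing and $2$-Lipschitz. For factors in $[p,q]$, it follows that $F_\tau(u)-F_\tau(\tilde u)=A(u-\tilde u)$ for some $A$ in
$$\Sigma=\{(I-\kappa a\mathbf 1^\top)\operatorname{diag}(\beta):\ \kappa\in[0,2],\ a>0,\ \mathbf 1^\top a=1,\ \beta\in[p,q]^n\}.$$
The values $\kappa=2$ and $\kappa=1$ give the matrices $A_1$ and $A_2$ of [1]. For $d\ge1$, define
$$\theta_d=\sqrt{1-(p/q)^d},\qquad \rho_d=q^d(1+\theta_d).$$
Squaring shows that $\rho_d-1$ has the sign of $q^d(2-p^d)-1$. We first bound the growth of volumes in every dimension.

**Proposition 1.** Let $M$ be a product of $k$ matrices from $\Sigma$. Every $d\times d$ minor of $M$ has modulus at most $(1+\theta_d^{-1})\rho_d^k$. Moreover, $\|M\|_1\le2(1+\theta_1^{-1})\rho_1^k$.

*Proof.* For a full-dimensional polytope $P\subset\mathbb R^d$, let $V(P)$ be its volume and $\hat V(P)$ the volume of $\operatorname{conv}(P\cup\{0\})$. Let its facets have areas $f_j$, outer unit normals $\nu_j$ and equations $\nu_j^\top y=\eta_j$, with $f_j=1$ if $d=1$. Decomposition into cones with apex $0$ gives
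$$\hat V(P)=\frac1d\sum_jf_j\eta_j^+,\qquad \hat V(P)-V(P)=\frac1d\sum_jf_j(-\eta_j)^+.\tag{7}$$

Suppose $P$ contains the rows $y_i$ of a matrix $Y\in\mathbb R^{n\times d}$, and let $A\in\Sigma$. The rows of $A^\top Y$ are $\beta_i(y_i-\kappa\bar y)$, where $\bar y=\sum_ia_iy_i\in P$. They lie in the polytope
$$P'=\bigcup_{t\in[p,q]}tQ=\operatorname{conv}(pQ\cup qQ),\qquad Q=P-\kappa\bar y.$$
Since $\nu_j^\top\bar y\le\eta_j$, we obtain from (7)
$$C:=\hat V(Q)-V(Q)=\frac1d\sum_jf_j(\kappa\nu_j^\top\bar y-\eta_j)^+\le\frac1d\sum_jf_j((\kappa-1)\eta_j)^+\le\hat V(P).$$
The last step uses the first identity in (7) if $\kappa\ge1$, and the second if $\kappa\le1$.

A ray from $0$ that meets $Q$ at distances $[r_1,r_2]$ meets $P'$ at distances $[pr_1,qr_2]$. Therefore
$$\hat V(P')=q^d(V(P)+C),\qquad V(P')=\hat V(P')-p^dC=q^d(V(P)+\theta_d^2C).$$
Together with $C\le\hat V(P)$, this yields
$$\theta_d\hat V(P')+V(P')\le\rho_d\big(\theta_d\hat V(P)+V(P)\big).\tag{8}$$

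Let $Y$ consist of $d$ columns of $I$, start from $P=\operatorname{conv}\{0,\mathbf e_1,\dots,\mathbf e_d\}$, and iterate (8). The final value of $\hat V$ is at most $(1+\theta_d^{-1})\rho_d^k/d!$. Any $d$ rows of $M^\top Y$ span, with $0$, a simplex of at most this volume, which bounds the minors. For the norm, take $d=1$ and $P=[-1,1]$, and use $\|M\|_1=\|M^\top\|_\infty$. ∎

**Theorem 2.** For every $n\ge2$,
$$\mathsf{JSR}(\Sigma)=\rho_1=q+\sqrt{q(q-p)}.$$
Any two trajectories under the same schedule with factors in $[p,q]$ satisfy
$$\|u(k)-\tilde u(k)\|_1\le2(1+\theta_1^{-1})\rho_1^k\,\|u(0)-\tilde u(0)\|_1.\tag{9}$$
In particular, if $q(2-p)<1$, every periodic schedule has a globally attracting periodic trajectory.

*Proof.* Proposition 1 gives (9) and the upper bound on $\mathsf{JSR}(\Sigma)$. If $\rho_1<1$, all sufficiently high powers of a period map are contractions of $\mathcal U$, which gives the last claim.

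For the lower bound, consider the limiting tunings
$$\tau'=(\mathbf e_1,(p,q,q,\dots,q)),\qquad\tau''=(\mathbf e_2,(q,p,q,\dots,q)).\tag{10}$$
Their Mode 1 matrices $A'$ and $A''$ lie in the closure of $\Sigma$. The product $A''A'$ is block triangular, with diagonal blocks
$$\begin{pmatrix}0&q\\-p&-2q\end{pmatrix}^2\quad\text{and}\quad q^2I_{n-2}.$$
The first block has eigenvalues $q^2(1\pm\theta_1)^2$. Thus $A''A'$ has spectral radius $\rho_1^2$, and continuity gives $\mathsf{JSR}(\Sigma)\ge\rho_1$. ∎

For comparison, classic AIMD acts on differences of zero sum by the matrix $\operatorname{diag}(\beta)+a(q\mathbf 1-\beta)^\top$. This matrix is nonnegative with column sums $q$, so the rate is at most $q$ under any schedule. The additional term $\sqrt{q(q-p)}$ is the cost of the average-based trigger.

## V. Dynamics beyond the Threshold

The joint spectral radius ignores the rule that selects the modes, so $\rho_1>1$ does not by itself imply instability of (1). We now realise this growth on actual trajectories. Define
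$$\phi_0=\frac{2(1+q)}{1+2q+pq}.$$
Direct calculation gives
$$1<\phi_0<\frac2{1+p}<2-p.\tag{11}$$

### A. Maps Realised by Words

In this subsection all factors lie in $[p,q]$, and we assume
$$\phi>\phi_0,\qquad n\ge d+1,\qquad q^d(2-pq^{d-1})>1.\tag{12}$$
The last inequality is equivalent to $\rho_1q^{d-1}>1$. In particular, it implies $q(2-p)>1$.

We first choose a base point. Let $z=2/(1+2q+pq)$. In (10), the tuning $\tau'$ sends $(qz,z,0,\dots,0)$ to $(z,qz,0,\dots,0)$, and $\tau''$ sends it back. Both steps have $s=2-\phi_0$, so they lie strictly inside Mode 1.

Since $1$ is not an eigenvalue of $A''A'$, this orbit persists when $\tau'$ and $\tau''$ are slightly perturbed to have $a>0$. Fix such a perturbation. It gives a word acting near some point $u^0$ as
$$u^0+x\mapsto u^0+Mx.\tag{13}$$
We have $u^0>0$, because both steps add positive vectors. By continuity, the following also hold:

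- The product of the $d$ largest eigenvalue moduli of $M$ exceeds $1$, since its limiting value is $(\rho_1q^{d-1})^2$.
- The total $U_0=\mathbf 1^\top u^0$ lies in $(1,\phi)$.
- The number $b_0=2/U_0-1$ lies in $(p,q)$, since its limiting value is $q(1+p)/(1+q)$.

Put $a^0=u^0/U_0$, and write $u=Ua^0+v$ with $\mathbf 1^\top v=0$. The tuning $(a^0,t\mathbf 1)$ acts as
$$(U,v)\mapsto(g(tU),\,tv),\qquad g(s)=s+h(s),\tag{14}$$
where $g$ is $1$-Lipschitz. The tuning $\tau^0=(a^0,b_0\mathbf 1)$ fixes $u^0$, strictly inside Mode 1. It contracts globally by the factor $b_0$ in the norm $|U|+\|v\|_1$.

Call a continuous map $G:\mathbb R^n\to\mathbb R^n$ *available with gain $\mu>0$* if, for every compact set $Z$ and all sufficiently small $\varepsilon>0$, some word $w$ satisfies
$$F_w(u^0+\varepsilon x)=u^0+\varepsilon\mu\,G(x)\quad\text{for all }x\in Z.$$
Compositions of available maps are available, and the gains multiply.

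**Proposition 2.**

1. There is a ball around $u^0$ on which, for every sufficiently small $\mu>0$, some word acts as $u^0+x\mapsto u^0+\mu x$.
2. Every invertible affine map is available. For the permutation matrices and the matrices $I+t\mathbf e_i\mathbf e_j^\top$ with $i\ne j$ and $|t|\le1$, the gains can be bounded below by a positive constant.

*Proof.* Let $R_a=I-2a\mathbf 1^\top$, so that $R_a^2=I$ and $R_aa=-a$. In Mode 1, $F_\tau(u)=R_a\operatorname{diag}(\beta)u+2a$. Any word of two tunings close to $\tau^0$ acts in this mode on a fixed ball around $u^0$.

The word $(a,t_1\mathbf 1),(a,t_2\mathbf 1)$ acts as
$$u\mapsto t_1t_2u+2(1-t_2)a.$$
The constant term determines $t_2$ and $a$, and the ratio then determines $t_1$. We thus obtain every map $u^0+x\mapsto u^0+\mu x+\zeta$ with $(\mu,\zeta)$ near $(b_0^2,0)$. Products of numbers from an open interval around $b_0^2$ cover all small positive numbers, which proves item 1. It also follows that translations are available, and that any small offset can be cancelled at the cost of a factor $b_0^2$.

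The words $(a^0,\beta),\tau^0$ and $\tau^0,(a,b_0\mathbf 1)$ have linear parts
$$b_0\operatorname{diag}(\beta)\quad\text{and}\quad b_0^2\big(I+2(a-a^0)\mathbf 1^\top\big).$$
After cancelling offsets, all diagonal matrices near $I$ are available with gain $b_0^4$. So are all $I+v\mathbf 1^\top$ with $v$ small and $\mathbf 1^\top v=0$. Taking products gives all positive diagonal matrices and all $I+v\mathbf 1^\top$ with $\mathbf 1^\top v=0$.

Now let $v=\mathbf e_i-\mathbf e_j$ and $S=\operatorname{diag}(\mathbf 1+\mathbf e_j)(I+v\mathbf 1^\top)$. Both $S$ and $S^{-1}$ are available. Since $S\mathbf e_i=2v$ and $\mathbf 1^\top S=\mathbf e_j^\top$,
$$I+t\mathbf e_i\mathbf e_j^\top=S^{-1}\big(I+(2t/m)v\mathbf 1^\top\big)^mS.$$
One large $m$ serves for all $|t|\le1$, so the gain is independent of $t$. Finally, $\tau^0$ makes $R_{a^0}$ available, and $\det R_{a^0}=-1$. Together these matrices generate all invertible matrices. There are finitely many permutations, so their gains are bounded below. ∎

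The next proposition restores the scale lost in these operations.

**Proposition 3.** Some word acts as $u^0+x\mapsto u^0+2x$ for all sufficiently small $x\in\mathbb R^d\times\{0\}$.

*Proof.* By (13), $M^m$ is available with gain $1$. Its largest $d\times d$ minor tends to infinity in modulus, since the $d$-th compound matrix of $M$ has spectral radius greater than $1$.

Gaussian elimination with complete pivoting reduces $M^m$ to a diagonal matrix $\Lambda$. It multiplies on the left and right by permutations and by matrices $I+t\mathbf e_i\mathbf e_j^\top$ with $|t|\le1$, and the number of these factors is bounded in terms of $n$. Hence $\Lambda$ is available with a gain bounded below independently of $m$. The factors and their inverses are bounded. By the Cauchy–Binet formula, we may therefore order the diagonal so that $|\Lambda_1\cdots\Lambda_d|\to\infty$.

Multiply together the $d$ conjugates of $\Lambda$ under cyclic shifts of the first $d$ coordinates, and square the result. This matrix acts on $\mathbb R^d\times\{0\}$ as the scalar $(\Lambda_1\cdots\Lambda_d)^2$, and its gain is still bounded below. So words realise arbitrarily large positive scalars near the origin of this subspace. Proposition 2(1) reduces such a scalar to exactly $2$. ∎

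**Proposition 4.** If $\phi<2-p$, the map $x\mapsto(x_1^+,x_2,\dots,x_n)$ is available. If $\phi\ge2-p$, the map $x\mapsto(|x_1|,x_2,\dots,x_n)$ is available.

*Proof.* We construct a loop from $u^0$ that meets a corner of $g$ exactly once. The set
$$\mathcal C=\{(U,W):\ pU<2-W<qU,\ \ pW<2-U<qW\}$$
is open, convex and symmetric, and it contains $(U_0,U_0)$. Since $q(2-p)>1$, its closure contains $(1,2-p)$. It also contains $(U,1)$ for every $U$ in the nonempty interval $(1/q,\,2-p)$.

If $\phi<2-p$, follow the segment from $(U_0,U_0)$ towards $(1,2-p)$ until $W=\phi$. Otherwise, take the segment from $(U_0,U_0)$ to one of the points $(U,1)$ above. In both cases we get a compact segment in $\mathcal C$. Both coordinates stay in $(1,\phi)$, except for the final value of $W$.

Subdivide the segment evenly by points $(U_j,W_j)$, $0\le j\le m$, and consider the sequence
$$U_0,\,W_1,\,U_1,\,\dots,\,U_{m-1},\,W_m,\,U_{m-1},\,\dots,\,U_1,\,W_1,\,U_0.$$
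For large $m$, each consecutive pair $(X,X')$ lies in $\mathcal C$. The factor $t=(2-X')/X$ then lies in $(p,q)$, and (14) takes the total $X$ to $X'$.

Every step is strictly inside Mode 1, except the step that produces $W_m$. At that step, for small $\xi$,
$$g(2-\phi+\xi)=\phi-\xi^+\qquad\text{or}\qquad g(1+\xi)=1+|\xi|,$$
respectively. Let $\mu$ be the product of the factors. In the coordinates $(\xi,v)$ with $\xi=U-U_0$, the word acts near $u^0$ as $\mu(\pm(\pm\xi)^+,v)$ or $\mu(\pm|\xi|,v)$, with fixed signs. Composing with linear maps from Proposition 2 completes the proof. ∎

### B. Emulation and Undecidability

Let $K=[-1,1]^d$. A word $w$ *emulates* $f:K\to K$ if $F_w\circ E=E\circ f$ for some injective affine map $E:K\to\mathcal U$. It does so *globally* if also $F_w(\mathcal U)\subset E(K)$. In that case every trajectory, sampled once per period, follows an orbit of $f$ after the first period.

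**Theorem 3.** Consider words with factors in $[p,q]$.

1. If $q^d(2-pq^{d-1})>1$, $\phi_0<\phi<2-p$ and $n\ge2d+1$, every CPA map $f:K\to K$ is globally emulated by some word.
2. If $q(2-p)>1$, $\phi>\phi_0$ and $n\ge2$, some word emulates the tent map $x\mapsto1-2|x|$. Its period map has positive topological entropy and periodic points of every period.
3. If $q^d(2-p^d)\le1$, no word emulates the coordinatewise tent map on $K$, for any $n$ and $\phi$.

*Proof.* *Item 1.* Let $\ell$ be an affine function of the coordinates other than $x_i$. By Propositions 2 and 4, the operation
$$x_i\leftarrow\max\{x_i,\ell\}=\ell+(x_i-\ell)^+$$
is available. So is $x_i\leftarrow\min\{x_i,\ell\}$, and applying both gives $x_i\leftarrow\ell$.

Each component of $f$ is a difference of two maxima of affine functions. Indeed, it becomes convex after adding a large multiple of $\sum_j|\ell_j|$, where the hyperplanes $\ell_j=0$ contain the facets of its pieces.

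As in [7], we use coordinates as registers. Clip the first $d$ coordinates to $[-1,1]$. Compute the components of $f$ in the next $d$, using one further coordinate for the running maxima. Copy the result to the first $d$ coordinates and set all others to zero. This shows that
$$G(x)=\big(f(\operatorname{sat}(x_1,\dots,x_d)),\,0\big)$$
is available with some gain $\mu$, where $\operatorname{sat}$ denotes coordinatewise clipping.

Set $E(x)=u^0+\eta(x,0)$. Fix $\eta>0$ so small that $E(K)\subset\mathcal U$, that Proposition 3 applies on $E(K)$, and that the $\tau^0$-orbits of $E(K)$ stay in Mode 1. For large $N$, put $\varepsilon=b_0^{2N}\eta$ and concatenate four words.

- Apply $\tau^0$ exactly $2N$ times. This sends $E(x)$ to $u^0+\varepsilon(x,0)$. By (14), it sends $\mathcal U$ into $u^0+\varepsilon Z$, for a compact set $Z$ independent of $N$.
- Apply the word that realises $G$ on $Z$ at scale $\varepsilon$. The image of $E(x)$ is now $u^0+\varepsilon\mu(f(x),0)$, and the image of $\mathcal U$ lies in $u^0+\varepsilon\mu(K\times\{0\})$.
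- Use Proposition 2(1) to reduce the scale $\varepsilon\mu$ to $2^{-m}\eta$, for some large $m$.
- Apply the word of Proposition 3 exactly $m$ times. All its inputs lie in $E(K)$.

The resulting word sends $E(x)$ to $E(f(x))$ and sends $\mathcal U$ into $E(K)$.

*Item 2.* Here (12) holds with $d=1$. The same concatenation gives emulation as soon as some available map sends $(x,0)$ to $(1-2|x|,0)$. If $\phi\ge2-p$, this is immediate from Propositions 2 and 4. If $\phi<2-p$, compute $x^+$ in the second coordinate, replace the first by $1+2x-4x^+$, and erase the second. The stated properties are inherited from the tent map.

*Item 3.* Suppose $w$ emulates the coordinatewise tent map $f$, and let $H$ be the linear part of $E$. For each $k$, there is an open subset of $K$ on which $F_w^k\circ E$ uses a fixed sequence of branches and $f^k$ is affine. Differentiating there gives $M_kH=HJ_k$, where $M_k$ is a product from $\Sigma$ and $|\det J_k|=2^{dk}$.

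Since $\rho_d\le1$, Proposition 1 and the Cauchy–Binet formula bound the $d\times d$ minors of $M_kH$ uniformly in $k$. Those of $HJ_k$ are unbounded, because $H$ has rank $d$. This is a contradiction. ∎

Item 2 shows that the threshold of Theorem 2 is sharp for the nonlinear mechanism whenever $\phi>\phi_0$, including the uncapped case. The conditions on $p$ and $q$ in items 1 and 3 are complementary when $d=1$. For larger $d$ they meet as $p\to0$.

**Corollary 1.** Let $3/2\le\phi<2$ and $n\ge2d+1$. Words with factors in $(0,q]$ emulate all CPA self-maps of $[-1,1]^d$ if and only if $q>2^{-1/d}$.

*Proof.* If $2q^d>1$, then $q>1/2$ and $\phi_0<2(1+q)/(1+2q)<3/2$. Theorem 3(1) therefore applies for small $p$. If $2q^d\le1$, each word has its factors in some interval $[p,q]$ with $p>0$, and Theorem 3(3) applies. ∎

**Corollary 2.** Fix a rational $\phi\in(1,2)$. Given $n$ and a word $w$ of rational tunings, it is undecidable whether all orbits of $F_w$ in $\mathcal U$ converge to a common point.

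*Proof.* Blondel, Bournez, Koiran and Tsitsiklis [8] proved that it is undecidable, given $d$ and a rational $d\times d$ matrix $B$, whether all orbits of $f(x)=\operatorname{sat}(Bx)$ converge to $0$. This map fixes $0$ and sends $\mathbb R^d$ into $K$.

Take $p=2/\phi-1$ and a rational $q$ close enough to $1$. By (11), Theorem 3(1) applies with $n=2d+1$. All choices in its proof can be made rational. The perturbation of (10) is subject only to open conditions, and the later steps use rational operations and choices from open sets.

For rational $w$ and $E$, global emulation is a decidable statement of linear real arithmetic. A suitable pair can thus be found by enumeration. All orbits of $F_w$ then converge to a common point if and only if all orbits of $f$ converge to $0$. ∎

## VI. Numerical Results

Let $\phi=4/3$ and $u^*=(2/3,2/3)$. Take $a=(0.1,0.9)$ and $\beta=(0.9,0.1)$, and obtain a second tuning by exchanging the nodes. Both satisfy (3). Under alternation, (6) gives $\Gamma=1.2548$. Every error $\xi(1,-1)$ with $\xi>0$ is driven to the cycle
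$$(6/5,\ 2/15)\ \to\ (27/25,\ 1/75)\ \to\ (6/5,\ 2/15).$$
The first step has length zero. During the second, the total rate rises from $3/25$ to $4/3$. The nodes share the work in the ratio $9:1$ instead of $1:1$, and the backlog grows at $41/150\approx27\%$ of the arrival rate. We note that the two values used in the example of [1], $\phi=1.4$ and $\phi=1.4514$, lie on opposite sides of $\sqrt2$.

The second threshold can be crossed with very little variation in the factors. For the interval $[0.89,0.9]$ we have $\rho_1\approx0.995$, so every schedule forgets its initial condition. For $[0.88,0.9]$ we have $\rho_1\approx1.034$ and $\phi_0\approx1.058$. With $\phi=1.1$, three nodes can then globally emulate every CPA self-map of an interval.

## VII. Conclusion

A-AIMD tolerates re-tuning only within sharp limits. Switching among the optimal tunings of a balanced target, with factors bounded away from $0$ and $1$, always preserves convergence exactly when $\phi\ge\sqrt2$. For arbitrary tunings and $\phi>\phi_0$, the curve $q(2-p)=1$ separates guaranteed convergence from possible chaos. The words built in Section V may be long, and their tunings need not satisfy (3). We have not determined the exact thresholds for unbalanced targets, for $\phi\le\phi_0$, or for emulation in dimension $d\ge2$ at fixed $p>0$.
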